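\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mA}{\bs{A}}
\newcommand{\mD}{\bs{D}}
\newcommand{\mH}{\bs{H}}
\newcommand{\mI}{\bs{I}}
\newcommand{\mR}{\bs{R}}
\newcommand{\mZ}{\bs{Z}}
\newcommand{\mPhi}{\bs{\Phi}}
\newcommand{\vb}{\bs{b}}
\newcommand{\vh}{\bs{h}}
\newcommand{\vx}{\bs{x}}
\newcommand{\vy}{\bs{y}}
\newcommand{\vz}{\bs{z}}
\newcommand{\ve}{\bs{\varepsilon}}
\newcommand{\zero}{\bs{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
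\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\rank}[1]{\mathrm{Rank}\{#1\}}
\newcommand{\CS}[1]{\mathcal{CS}\{#1\}}

\begin{document}

\title{Controllability of Switched Linear Systems With Singular Dynamics and Sparse Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-time switched linear systems in which the controller chooses the switching sequence and activates at most $s\geq 1$ inputs per step. The transfer matrices may be singular, in which case the usual invariant subspace test fails even for unconstrained inputs. We derive a necessary and sufficient condition for controllability that can be checked in polynomial time for rational data. Every controllable system with $N$ states can be steered in $N(N+1)/2$ steps, and this bound is attained. The test, and a sharp bound, extend to switching constrained by a strongly connected graph, when every state must be reachable at every node. Output controllability behaves very differently: deciding whether $N-1$ prescribed coordinates can be controlled is PSPACE-complete, and controlling them can take more than $2^{N-1}/N$ steps. Finally, for unconstrained switching, we give a canonical decomposition of the systems that fail the test.
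\end{abstract}

\begin{IEEEkeywords}
Switched linear systems, sparsity, controllability, PBH test, non-reversible systems, computational complexity.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
The controller of a networked system often makes two discrete decisions at each step: which configuration of the network to use, and which few actuators to activate. The transfer matrix of a configuration need not be invertible. For example:
\begin{itemize}
\item When two agents replace their opinions by the average, the difference between the opinions is erased.
\item When a buffer is flushed or a register is overwritten, its earlier content is lost.
\end{itemize}
A singular step can destroy the effect of earlier inputs, and a sparse input can restore only part of what is lost.

Joseph and Murthy~\cite{JM} quantified this effect for a single configuration. They proved that a pair $(\mD,\mH)$ with $N$ states is controllable using $s$-sparse inputs exactly when it is controllable and
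\begin{equation}\label{eq:JM}
N\leq s+\rank{\mD}.
\end{equation}
The inequality concerns the last step, whose input must supply every direction that $\mD$ misses. With several configurations, it is not enough to examine the last step. A configuration that can never come last may be indispensable earlier, and whether it can be used depends on what the later steps can repair. The search over switching sequences therefore appears to be combinatorial.

We show that no search is needed. The last-step condition of~\cite{JM}, imposed on \emph{subspaces} rather than on the whole state space, leads to an exact test for all switched linear systems in discrete time.

\subsection{Related Literature}

\subsubsection{Sparse control of a fixed system}
The test in~\cite{JM} was followed by scheduling algorithms with controllability guarantees~\cite{BJT}; see~\cite{Survey} for a recent survey. For output controllability with sparse inputs, \cite{JM} gives necessary conditions. Joseph~\cite{JosephOut} gives separate necessary and sufficient conditions, and asks for an exact one.

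\subsubsection{Reversible switched systems}
Suppose that all transfer matrices are invertible and the inputs are unconstrained. Then controllability is equivalent to the \emph{span condition}: no proper subspace contains all input directions and is invariant under all transfer matrices~\cite{GSL,JLL}. The length of a shortest controllable switching sequence is studied by Mason and Girard~\cite{MG}, who also review the sharp bound of $N(N+1)/2-1$ switchings. Thus the value $N(N+1)/2$ is known in the reversible case. Our contribution to this question is to remove reversibility and to allow sparsity and graph constraints.

\subsubsection{Non-reversible switched systems}
The general problem goes back to Stanford and Conner~\cite{SC80}. The reachable set need not be a subspace~\cite{CS87}, and bounds on the number of steps were obtained in~\cite{CS84} for $N\leq 3$. The span condition now says only that the reachable states span the state space~\cite{PBS}. Exact criteria, such as those in~\cite{ZMJ}, ask for the existence of a switching sequence of full rank. To the best of our knowledge, neither a polynomial-time test nor a polynomial bound on the number of steps was known, even for unconstrained inputs. The related question of whether every state can be steered to the origin contains matrix mortality, and is undecidable~\cite{Paterson}. Switching chosen by an adversary, as in~\cite{JKH}, is a different problem that we do not treat.

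\subsubsection{Finite automata}
Our test resembles the algorithm of Lee and Yannakakis~\cite{LY} for adaptive distinguishing sequences. That algorithm refines a partition using only inputs that merge no states of a block, and it also yields a quadratic bound. Our extremal example for the state adapts a standard construction for automata with a sink state~\cite{Rystsov}.

\subsection{Our Contributions}
We take up the three questions of~\cite{JM} for switched systems with arbitrary transfer matrices:
\begin{enumerate}[label=Q\arabic*]
\item Which systems are controllable using sparse inputs, and can they be recognized efficiently?
\item How many steps can a controllable system require?
\item What can still be controlled when the test fails?
\end{enumerate}
The switching may be constrained by a strongly connected graph with $P$ nodes, and controllability then means that every state can be reached at every node. Unconstrained switching is the case $P=1$. All complexity statements refer to rational data. Our results are as follows:
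\begin{enumerate}
\item A system is sparse-controllable if and only if it has no \emph{trap}, a generalization of the left eigenvector in the Popov-Belevitch-Hautus (PBH) test. A polynomial-time procedure returns either a trap or controlling schedules (Theorem~\ref{thm:main}).
\item In the worst case, the number of steps is exactly $PN(N+1)/2+P-1$ (Theorem~\ref{thm:length}).
\item For $P=1$ and $N-1$ outputs, output controllability is PSPACE-complete (Theorem~\ref{thm:hard}) and can require exponentially many steps (Theorem~\ref{thm:outlength}). For a system that does not switch, we give an exact polynomial-time test (Proposition~\ref{prop:lti}), which answers the question in~\cite{JosephOut}.
\item For $P=1$, the procedure yields a canonical Kalman-type decomposition (Theorem~\ref{thm:decomp}).
\end{enumerate}

\textbf{Notation:} We write $[a]=\{1,\ldots,a\}$, and $\ve_i$ is the $i$th standard basis vector. The number of nonzero entries of a vector is $\|\cdot\|_0$, and the column space of a matrix is $\CS{\cdot}$. The columns of $\mH_e$ indexed by $\cS$ form the matrix $\mH_{e,\cS}$. The set $\cS$ may be empty, in which case $\ker\mH_{e,\cS}\tran=\R^N$.

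\section{System Model}\label{sec:model}
Consider a finite, strongly connected directed graph with $P$ nodes, in which loops and parallel edges are allowed. Each edge $e$ carries a transfer matrix $\mD_e\in\R^{N\times N}$ and an input matrix $\mH_e\in\R^{N\times L}$. The controller chooses a walk $e_1,e_2,\ldots$ and inputs $\vh_k\in\R^L$, and the state obeys
\begin{equation}\label{eq:sys}
\vx_k=\mD_{e_k}\vx_{k-1}+\mH_{e_k}\vh_k,\qquad \|\vh_k\|_0\leq s,
\end{equation}
where $1\leq s\leq L$. If $P=1$, the edges are the modes of an ordinary switched system. If $s=L$, the inputs are unconstrained. A single loop gives the model of~\cite{JM}.

\begin{defn}[Sparse-controllability]\label{def:control}
The system \eqref{eq:sys} is $s$-sparse-controllable if, for all nodes $u,v$ and all $\vx,\vx'\in\R^N$, some walk from $u$ to $v$ and some $s$-sparse inputs steer $\vx$ to $\vx'$.
\end{defn}

A \emph{schedule} $w=((e_1,\cS_1),\ldots,(e_K,\cS_K))$ of length $K\geq0$ is a walk together with supports $\cS_k\subseteq[L]$ of size at most $s$. Define $\mPhi_w=\mD_{e_K}\cdots\mD_{e_1}$ and
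\begin{equation}
\mR_w=\begin{bmatrix}\mD_{e_K}\cdots\mD_{e_2}\mH_{e_1,\cS_1}&\cdots&\mH_{e_K,\cS_K}\end{bmatrix}.
\end{equation}
The states reachable from $\vx_0$ under $w$ form the set $\mPhi_w\vx_0+\CS{\mR_w}$. We call $w$ \emph{controlling} if $\rank{\mR_w}=N$.

The system is $s$-sparse-controllable if and only if a controlling schedule ends at every node. Indeed, there are countably many schedules, and $\R^N$ is not a countable union of proper subspaces. Taking $\vx_0=\zero$ proves necessity. For sufficiency, precede a controlling schedule by a walk from the given initial node. This criterion does not bound the length of the schedule, and so it is not yet a finite test.

\section{Necessary and Sufficient Conditions for Sparse-Controllability}\label{sec:control}
We begin with Q1. The first step is to restrict the last-step condition of~\cite{JM} to a subspace of linear functionals of the state.

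\begin{defn}[Open edge]
Let $\cZ\subseteq\R^N$ be a subspace with basis matrix $\mZ\in\R^{N\times d}$. The edge $e$ is \emph{open} for $\cZ$ if
\begin{equation}\label{eq:open}
\rank{\mZ\tran[\,\mD_e\ \ \mH_e\,]}=d\leq s+\rank{\mZ\tran\mD_e}.
\end{equation}
\end{defn}

\begin{lemma}\label{lem:open}
The edge $e$ is open for $\cZ$ if and only if some $\cS\subseteq[L]$ with $|\cS|\leq s$ satisfies
\begin{equation}\label{eq:safe}
\cZ\cap\ker\mD_e\tran\cap\ker\mH_{e,\cS}\tran=\{\zero\}.
\end{equation}
If $e$ is open for $\cZ$ and $\mH_e\tran\cZ\neq\{\zero\}$, then $\cS$ can be chosen so that also $\mH_{e,\cS}\tran\cZ\neq\{\zero\}$.
\end{lemma}
\begin{proof}
Let $\cZ_0=\cZ\cap\ker\mD_e\tran$, and regard the columns of $\mH_e$ as functionals on $\cZ_0$. Condition \eqref{eq:open} says that they span the dual of $\cZ_0$ and that $\dim\cZ_0\leq s$. This holds exactly when at most $s$ of them span the dual, which is \eqref{eq:safe}. If $\cZ_0\neq\{\zero\}$, every such $\cS$ has the additional property. If $\cZ_0=\{\zero\}$, take a single column that is not orthogonal to $\cZ$.
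\end{proof}

In particular, an edge that is open for $\cZ$ is open for every subspace of $\cZ$. Also, if $e$ is open for $\cZ$ and $\mH_e\tran\cZ=\{\zero\}$, then $\mD_e\tran$ is injective on $\cZ$.

\begin{defn}[Trap]
A \emph{trap} consists of a nonempty set $\cU$ of nodes and subspaces $\cZ_v\subseteq\R^N$, $v\in\cU$, of a common positive dimension, with the following property. Whenever $v\in\cU$ and an edge $e$ from $u$ to $v$ is open for $\cZ_v$,
\begin{equation}\label{eq:trap}
u\in\cU,\qquad \mH_e\tran\cZ_v=\{\zero\},\qquad \mD_e\tran\cZ_v=\cZ_u.
\end{equation}
\end{defn}

For $P=1$, a trap is a single nonzero subspace $\cZ$ such that every mode open for $\cZ$ satisfies $\mH_e\tran\cZ=\{\zero\}$ and $\mD_e\tran\cZ=\cZ$. Nothing is required of the other modes. Our main result is that traps are the only obstruction to controllability.

\begin{theorem}\label{thm:main}
The system \eqref{eq:sys} is $s$-sparse-controllable if and only if it has no trap. In that case, a controlling schedule of length at most $PN(N+1)/2$ ends at every node. For rational data, either a trap or such schedules can be computed in deterministic polynomial time.
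\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

We note three consequences for $P=1$:
\begin{itemize}
\item Suppose that every mode is open for $\R^N$. Then the traps are the nonzero subspaces that are invariant under all $\mD_e\tran$ and orthogonal to all input directions. Hence sparse-controllability is equivalent to the span condition. This covers all reversible systems, for every $s\geq1$.
\item Suppose that there is only one mode. If it is not open for $\R^N$, then $\R^N$ is a trap. Otherwise the previous remark applies. Together, these cases give the theorem of~\cite{JM}.
\item Consider $\vx_k=\mD_{e_k}\vx_{k-1}$, where at most $s$ entries of $\bs{C}_{e_k}\vx_{k-1}$ are measured at step $k$. Transposition and time reversal show that some schedule determines $\vx_0$ if and only if the pairs $(\mD_e\tran,\bs{C}_e\tran)$ have no trap. Thus observability by a single experiment is also decidable in polynomial time.
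\end{itemize}

\subsection{A Polynomial-Time Test}\label{sec:test}
The following procedure keeps one subspace at each node and always shrinks a largest one. More edges become open as it runs.
\begin{enumerate}[label=\arabic*.,leftmargin=0.5cm]
\item Set $t=1$, and set $\cZ_v=\R^N$ for every node $v$.
\item Let $\cU$ be the set of nodes at which $\dim\cZ_v$ is largest. If this dimension is zero, stop and report that the system is $s$-sparse-controllable.
\item Find an edge $e$ from some $u$ to some $v\in\cU$ that is open for $\cZ_v$ and satisfies $\mH_e\tran\cZ_v\neq\{\zero\}$ or $\mD_e\tran\cZ_v\not\subseteq\cZ_u$. If there is none, stop and report the trap $(\cZ_v)_{v\in\cU}$.
\item If $\mH_e\tran\cZ_v\neq\{\zero\}$, take $\cS_t$ from the second part of Lemma~\ref{lem:open}, and let $\vb_t$ be a column of $\mH_{e,\cS_t}$ that is not orthogonal to $\cZ_v$. Otherwise, set $\cS_t=\emptyset$ and $\vb_t=\mD_e\vb_j$, where $j<t$ is chosen so that $v_j=u$ and $\mD_e\vb_j$ is not orthogonal to $\cZ_v$.
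\item Record the edge $f_t=e$ and the node $v_t=v$. Replace $\cZ_v$ by $\cZ_v\cap\vb_t^\perp$, increase $t$ by one, and return to step 2.
\end{enumerate}
There are at most $PN$ updates, and neither supports nor walks are enumerated. Appendix~\ref{app:main} justifies the procedure and converts its records into controlling schedules.

\subsection{Output Controllability}\label{sec:output}
Let $P=1$ and $\vy_k=\mA\vx_k$, where $\mA\in\R^{m\times N}$. The system is \emph{output $s$-sparse-controllable} if every output can be reached from every initial state. As in Section~\ref{sec:model}, this holds exactly when $\rank{\mA\mR_w}=m$ for some schedule $w$. Unless $\mathrm{P}=\mathrm{PSPACE}$, there is no polynomial-time test for this property, even if the output omits only one coordinate of the state.

\begin{theorem}\label{thm:hard}
For rational switched systems with $P=1$, deciding output $s$-sparse-controllability is PSPACE-complete. It remains so when $s=L=1$, all entries are $0$ or $1$, every $\mD_e$ has rank $N-1$, and $\mA$ is the identity matrix with one row removed. The number of modes is part of the input.
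\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

This theorem also explains why Definition~\ref{def:control} involves every terminal node. Let $o$ be the omitted coordinate. Add a second node, an edge to it with matrices $(\mI-\ve_o\ve_o\tran,\ve_o)$, and a return edge with zero matrices. A controlling schedule ends at the new node exactly when the original system is output controllable. Hence controllability at one prescribed node is PSPACE-hard for $P=2$.

Sparsity alone does not cause this difficulty.

\begin{prop}\label{prop:lti}
Suppose that there is one mode $(\mD,\mH)$, and let $\cC=\sum_{t=N}^{2N-1}\CS{\mD^t\mH}$. The system is output $s$-sparse-controllable if and only if
\begin{equation}\label{eq:rado}
\dim\Big(\mA\cC+\sum_{t\in T}\CS{\mA\mD^t\mH}\Big)+s(N-|T|)\geq m
\end{equation}
for every $T\subseteq\{0,\ldots,N-1\}$. For rational data, this can be decided in polynomial time.
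\end{prop}
\begin{proof}
Inputs applied before the last $N$ steps contribute only vectors of $\cC$, by the Cayley-Hamilton theorem. They can contribute all of $\cC$. To see this, let $\cC_j$ be the span of the vectors $\mD^t\mH\ve_j$, $t\geq N$. Since $\mD$ is injective on $\CS{\mD^N}$, we have $\mD\cC_j=\cC_j$. Thus any $N$ consecutive vectors of this sequence span $\cC_j$. It suffices to use each actuator for $N$ consecutive steps, as in~\cite{JM}.

It remains to decide whether $\R^m/\mA\cC$ can be spanned by choosing at most $s$ columns from each $\mA\mD^t\mH$, $0\leq t<N$. By Rado's theorem~\cite{Schrijver}, the largest rank obtained by choosing at most $s$ vectors from each of the sets $X_0,\ldots,X_{N-1}$ is the minimum over $T$ of $\rank{\bigcup_{t\in T}X_t}+s(N-|T|)$. This gives \eqref{eq:rado}. An optimal choice is a largest common independent set of a linear matroid and a partition matroid, which Edmonds' algorithm finds in polynomial time~\cite{Schrijver}.
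\end{proof}

\subsection{Illustrative Examples}
The first example shows that the span condition and a valid last step do not suffice, even for unconstrained inputs.

\begin{exam}
Let $P=1$, $N=3$ and $s=L=1$, with modes $(\mI,\ve_1)$, $(\ve_2\ve_1\tran,\zero)$ and $(\ve_3\ve_1\tran,\zero)$. The span condition holds, and the first mode is reversible. However, only the first mode is open for $\cZ=\ve_1^\perp$. So $\cZ$ is a trap, and the system is not controllable.
\end{exam}

In the second example, the least sufficient sparsity is not the nullity of any transfer matrix.

\begin{exam}\label{ex:two}
Let $P=1$, $N=4$, $L=2$, and
\begin{align*}
\mD_1&=\mI, & \mH_1&=[\,\ve_1\ \ \zero\,],\\
\mD_2&=\ve_2\ve_1\tran, & \mH_2&=[\,\ve_3\ \ \ve_4\,].
\end{align*}
The nullities are $0$ and $3$. Mode 2 is not open for $\R^4$, so it cannot end a controlling schedule. The procedure first uses mode 1 and obtains $\cZ=\ve_1^\perp$. For this subspace and mode 2, condition \eqref{eq:open} becomes $3\leq s+1$. If $s=1$, then $\cZ$ is a trap. If $s=2$, the mode sequence $1,2,1$ gives $\mR_w=[\,\ve_2\ \ve_3\ \ve_4\ \ve_1\,]$.
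\end{exam}

\section{Minimum Number of Control Input Vectors}\label{sec:length}
We turn to Q2. For an $s$-sparse-controllable system, let $K^*$ be the least integer such that every transfer in Definition~\ref{def:control} can be made in at most $K^*$ steps.

\begin{theorem}\label{thm:length}
Every $s$-sparse-controllable system \eqref{eq:sys} satisfies
\begin{equation}\label{eq:length}
K^*\leq P\,\frac{N(N+1)}{2}+P-1.
\end{equation}
For all $P,N\geq1$ and $1\leq s\leq L$, some system attains equality.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:length}.
\end{proof}

The systems attaining equality in our proof are reversible and have one effective actuator. Hence singularity and sparsity can destroy controllability, but they do not increase the worst-case number of steps among controllable systems.

For outputs, the worst case is exponential. Let $K^*_{\mathrm{out}}$ be the least integer such that every output can be reached from every initial state in at most $K^*_{\mathrm{out}}$ steps.

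\begin{theorem}\label{thm:outlength}
Every output $s$-sparse-controllable system with $P=1$ satisfies $K^*_{\mathrm{out}}\leq 2^N-1$. For every $N\geq2$, there is such a system with $m=N-1$, $s=L=N$ and exponentially many modes for which
\begin{equation}
K^*_{\mathrm{out}}=\binom{N-1}{\lfloor N/2\rfloor}+1>\frac{2^{N-1}}{N}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:length}.
\end{proof}

\section{Decomposing the State Space}\label{sec:decomposition}
Finally, we consider Q3 for $P=1$. Let $\cZ^*$ be the subspace at which the procedure of Section~\ref{sec:test} stops, so that $\cZ^*$ is a trap or is zero. Let $\cV^*$ be its orthogonal complement, and let $\cE^*$ be the set of modes that are open for $\cZ^*$. The decomposition separates the modes as well as the states.

\begin{theorem}\label{thm:decomp}
For $P=1$, the following hold.
\begin{enumerate}[label=(\alph*)]
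\item The subspace $\cZ^*$ contains every trap. Hence it does not depend on the choices made in the procedure.
\item In an orthonormal basis adapted to $\cV^*\oplus\cZ^*$, each mode $e\in\cE^*$ has the form
\begin{equation}\label{eq:form}
\mD_e=\begin{bmatrix}\mD_{e,11}&\mD_{e,12}\\ \zero&\mD_{e,22}\end{bmatrix},\qquad
\mH_e=\begin{bmatrix}\bar{\mH}_e\\ \zero\end{bmatrix},
\end{equation}
with $\mD_{e,22}$ invertible. The system on $\cV^*$ with modes $(\mD_{e,11},\bar{\mH}_e)$, $e\in\cE^*$, is $s$-sparse-controllable.
\item A schedule that uses a mode outside $\cE^*$ confines the final state to a hyperplane that is independent of the initial state and of the input values.
\item For almost every target state, the set of initial states that can be steered to it contains a translate of $\cV^*$, and is contained in countably many such translates.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\cT$ be a trap that lies in the current subspace of the procedure, as it does initially. The selected mode $e$ is open for $\cT$, so $\mH_e\tran\cT=\{\zero\}$ and $\mD_e\tran\cT=\cT$. The vector $\vb_t$ is a column of $\mH_e$, or it is $\mD_e\vb_j$ with $\vb_j\perp\cT$. In both cases $\vb_t\perp\cT$, so the inclusion persists.

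(b) The form \eqref{eq:form} and the invertibility of $\mD_{e,22}$ restate \eqref{eq:trap}. Suppose that the system on $\cV^*$ has a trap $\cT'$, and put $\cT=\cT'\oplus\cZ^*$. Let $e$ be open for $\cT$. Then $e\in\cE^*$. Since $\mD_{e,22}$ is invertible, the projection $\vz=(\vz_1,\vz_2)\mapsto\vz_1$ maps $\cT\cap\ker\mD_e\tran$ bijectively onto $\cT'\cap\ker\mD_{e,11}\tran$. Also, $\mH_e\tran\vz=\bar{\mH}_e\tran\vz_1$. By Lemma~\ref{lem:open}, $e$ is open for $\cT'$ in the reduced system. It follows that $\mH_e\tran\cT=\{\zero\}$ and $\mD_e\tran\cT=\cT$. Thus $\cT$ is a trap, contrary to (a). Theorem~\ref{thm:main} now gives the claim.

(c) Let $k$ be the last step whose mode is outside $\cE^*$. By Lemma~\ref{lem:open}, some nonzero $\vz\in\cZ^*$ satisfies $\vz\tran[\,\mD_{e_k}\ \mH_{e_k,\cS_k}\,]=\zero$, so $\vz\tran\vx_k=0$. Every later mode satisfies \eqref{eq:trap} for $\cZ^*$. Hence some nonzero $\vz'\in\cZ^*$, depending only on the schedule, satisfies $(\vz')\tran\vx_K=\vz\tran\vx_k=0$.

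(d) By (c), a target outside a countable union of hyperplanes can be reached only through modes in $\cE^*$. For each such schedule, the $\cZ^*$-component of the target determines that of the initial state, by \eqref{eq:form}. This gives countably many translates. For a controlling schedule of the system on $\cV^*$, every state in the corresponding translate can be steered to the target.
\end{proof}

In Example~\ref{ex:two} with $s=1$, the subspace $\cV^*$ is spanned by $\ve_1$ and $\cE^*=\{1\}$. Mode 2 reaches states outside $\cV^*$, but any use of it confines the final state to a hyperplane.

\section{Conclusions}
We characterized the controllability of discrete-time switched linear systems with arbitrary transfer matrices and sparse inputs, when the controller chooses the switching. Applying the last-step condition of~\cite{JM} to subspaces gave a polynomial-time test, a sharp bound on the number of steps and, for unconstrained switching, a canonical decomposition. Omitting one coordinate from the target makes the decision problem PSPACE-complete and the worst-case number of steps exponential. Our schedules guarantee full rank but are not designed for low control energy. A quantitative notion of a trap that governs this energy would be a natural next step.

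\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We build schedules backward in time. The proof has five steps. We derive a recursion for the functionals that are not yet controlled, show that a trap prevents control, analyze the procedure, construct the schedules, and bound the running time.

\subsection{A backward recursion}
We include an output matrix for later use. Let $\mA\in\R^{m\times N}$ have full row rank, and define
\begin{equation*}
\cK_w=\ker(\mA\mR_w)\tran,\qquad \cY_w=(\mA\mPhi_w)\tran\cK_w .
\end{equation*}
Call $w$ \emph{viable} if $(\mA\mPhi_w)\tran$ is injective on $\cK_w$. The empty schedule is viable and has $\cY_w=\CS{\mA\tran}$. Moreover, $\rank{\mA\mR_w}=m$ if and only if $w$ is viable and $\cY_w=\{\zero\}$.

\begin{lemma}\label{lem:back}
Let $w'$ consist of the step $(e,\cS)$ followed by $w$. Then
\begin{equation}\label{eq:back}
\cY_{w'}=\mD_e\tran\big(\cY_w\cap\ker\mH_{e,\cS}\tran\big).
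\end{equation}
The schedule $w'$ is viable if and only if $w$ is viable and \eqref{eq:safe} holds with $\cZ=\cY_w$.
\end{lemma}
\begin{proof}
We have $\mPhi_{w'}=\mPhi_w\mD_e$ and $\mR_{w'}=[\,\mPhi_w\mH_{e,\cS}\ \ \mR_w\,]$. Therefore $\cK_{w'}$ is the preimage of $\cY_w\cap\ker\mH_{e,\cS}\tran$ under the surjection $(\mA\mPhi_w)\tran:\cK_w\to\cY_w$. This proves \eqref{eq:back}. The preimage contains the kernel of the surjection. So the composition with $\mD_e\tran$ is injective on $\cK_{w'}$ exactly when that kernel is zero and $\mD_e\tran$ is injective on $\cY_w\cap\ker\mH_{e,\cS}\tran$.
\end{proof}

In the rest of this appendix, $\mA=\mI$.

\subsection{A trap prevents control}
Let $(\cZ_v)_{v\in\cU}$ be a trap. We claim that every viable schedule $w$ ending in $\cU$ starts at a node $v\in\cU$ with $\cZ_v\subseteq\cY_w$. This is true for the empty schedule.

Suppose that it holds for $w$, and that $(e,\cS)$ followed by $w$ is a viable schedule $w'$, where $e$ goes from $u$ to $v$. By Lemmas~\ref{lem:open} and~\ref{lem:back}, the edge $e$ is open for $\cY_w$, and hence for $\cZ_v$. Then \eqref{eq:trap} and \eqref{eq:back} give $u\in\cU$ and $\cY_{w'}\supseteq\mD_e\tran\cZ_v=\cZ_u$. The claim follows by induction, since removing the first step of a viable schedule leaves a viable schedule.

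Thus no controlling schedule ends in $\cU$, and the system is not $s$-sparse-controllable.

\subsection{Analysis of the procedure}
At the start of iteration $t$, the subspace at node $v$ is
\begin{equation}\label{eq:Zt}
\cZ_v^{(t)}=\{\vb_j: j<t,\ v_j=v\}^\perp .
\end{equation}
If $\mD_e\tran\cZ_v^{(t)}\not\subseteq\cZ_u^{(t)}$, then \eqref{eq:Zt} provides the index $j$ needed in step 4. So the procedure is well defined, and each update lowers one dimension by exactly one.

Suppose that it stops in step 3, with largest dimension $d\geq1$. Let an edge $e$ from $u$ to $v\in\cU$ be open for $\cZ_v$. Then $\mH_e\tran\cZ_v=\{\zero\}$ and $\mD_e\tran\cZ_v\subseteq\cZ_u$. Since $\mD_e\tran$ is injective on $\cZ_v$, we get $\dim\cZ_u\geq d$. The maximality of $d$ gives $u\in\cU$ and $\mD_e\tran\cZ_v=\cZ_u$. Hence the reported family is a trap.

Otherwise, the procedure makes $PN$ updates, and its records have the following properties:
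\begin{enumerate}[label=(P\arabic*),leftmargin=0.9cm]
\item The $N$ vectors recorded at each node are linearly independent, and the $i$th of them has index $t\leq iP$.
\item Condition \eqref{eq:safe} holds for the edge $f_t$, the support $\cS_t$ and the subspace $\cZ_{v_t}^{(t)}$.
\item Either $\vb_t$ is a column of $\mH_{f_t,\cS_t}$, or $\cS_t=\emptyset$ and $\vb_t=\mD_{f_t}\vb_j$, where $j<t$ and $f_t$ starts at $v_j$.
\end{enumerate}
The bound in (P1) holds because a largest subspace is always selected, so each node is updated once in each successive block of $P$ iterations. Property (P2) follows from the choice of $\cS_t$ in the first case of step 4. In the second case, it follows from the injectivity of $\mD_{f_t}\tran$ on $\cZ_{v_t}^{(t)}$. Property (P3) restates step 4.

\subsection{Constructing the schedule}
Assume that the procedure makes $PN$ updates. Let $w$ be a viable schedule that starts at $v$, with $d=\dim\cY_w\geq1$. Define its \emph{index} by
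\begin{equation}
\tau(w)=\min\{t: v_t=v,\ \vb_t\not\perp\cY_w\}.
\end{equation}
At most $N-d$ linearly independent vectors are orthogonal to $\cY_w$. Hence (P1) gives
\begin{equation}\label{eq:index}
1\leq\tau(w)\leq P(N-d+1).
\end{equation}

Put $t=\tau(w)$, and let $w'$ consist of $(f_t,\cS_t)$ followed by $w$. This is a schedule because $f_t$ ends at $v_t=v$. The minimality of $t$ and \eqref{eq:Zt} give $\cY_w\subseteq\cZ_v^{(t)}$. By (P2) and Lemma~\ref{lem:back}, $w'$ is viable. Property (P3) leaves two cases:
\begin{enumerate}[label=(\alph*)]
\item The vector $\vb_t$ is a column of $\mH_{f_t,\cS_t}$. Since $\vb_t\not\perp\cY_w$, relation \eqref{eq:back} gives $\dim\cY_{w'}<d$.
\item We have $\cS_t=\emptyset$ and $\vb_t=\mD_{f_t}\vb_j$. Then $w'$ starts at $v_j$, and $\cY_{w'}=\mD_{f_t}\tran\cY_w$ has dimension $d$. Choose $\vz\in\cY_w$ with $\vb_t\tran\vz\neq0$. Then $\vb_j\tran(\mD_{f_t}\tran\vz)\neq0$, so $\tau(w')\leq j<\tau(w)$.
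\end{enumerate}

Start from the empty schedule at any terminal node and repeat this extension. Each step lowers the dimension, or preserves the dimension and lowers the index. By \eqref{eq:index}, at most $P(N-d+1)$ steps are taken from dimension $d$. After at most
\begin{equation}
\sum_{d=1}^N P(N-d+1)=P\,\frac{N(N+1)}{2}
\end{equation}
steps, we have a viable schedule with $\cY_w=\{\zero\}$. This schedule is controlling. Thus a system without a trap is $s$-sparse-controllable, with the stated bound.

\subsection{Running time}
Every test and choice above, including that of $\cS_t$, is made by Gaussian elimination. Each $\vb_t$ is a column of a product of at most $PN$ given matrices. The matrices $\mPhi_w$ and $\mR_w$ involve products of at most $PN(N+1)/2$ given matrices. For rational data, all these entries have polynomial bit length. Bases of $\cZ_v^{(t)}$ and $\cY_w$ can be computed directly from them at each step. The total running time is therefore polynomial. \hfill$\square$

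\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\subsection{Encoding a pebble game}
A \emph{move} is a triple $(G,J,\pi)$, where $G$ and $J$ are disjoint subsets of $[N]$ and $\pi$ is a permutation of $[N]$. It is \emph{legal} for a set $C$ of pebbled positions if $G\subseteq C$, and it then replaces $C$ by $\pi(C\cup J)$. We call $G$ the \emph{guard}. A sequence of legal moves is \emph{winning} if it leads from a given singleton $\{o\}$ to $[N]$.

Associate with each move a mode $(\mD,\mH)$, where
\begin{equation}
\mD\tran\ve_i=\begin{cases}\zero,& i\in G,\\ \ve_{\pi(i)},& i\notin G,\end{cases}
\end{equation}
and $\mH$ has the columns $\ve_j$, $j\in J$, padded with zero columns to a common width $L$. Let $s=L$, and let $\mA$ be the identity matrix without row $o$. Enlarging supports cannot lower the rank, so we use the full support at every step.

\begin{lemma}\label{lem:game}
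A mode sequence $w$ satisfies $\rank{\mA\mR_w}=N-1$ if and only if its reversal is winning.
\end{lemma}
\begin{proof}
Let $\cY(C)$ be the span of the vectors $\ve_i$, $i\notin C$. The empty schedule has $\cY_w=\cY(\{o\})$. Since $G\cap J=\emptyset$, the space $\cY(C)\cap\ker\mD\tran\cap\ker\mH\tran$ is spanned by the $\ve_i$ with $i\in G\setminus C$. By Lemma~\ref{lem:back}, prefixing a mode preserves viability exactly when its move is legal. In that case, \eqref{eq:back} replaces $\cY(C)$ by $\cY(\pi(C\cup J))$. Finally, $\cY(C)=\{\zero\}$ exactly when $C=[N]$.
\end{proof}

\subsection{Hardness}
It is PSPACE-complete to decide whether a deterministic Turing machine accepts a word $a_1\ldots a_n$ without leaving the $n$ cells occupied by the word~\cite{GJ}. We may assume that $n\geq2$, that the machine starts at cell 1 in state $q_0$, and that its accepting state has no transitions.

We use loading positions $o_1,\ldots,o_{n-1}$, tape positions $(i,a)$, and head positions $(q,i,a)$. Here $i\in[n]$, $a$ is a tape symbol, and $q$ is a machine state. Let $N$ be the number of positions, put $o=o_1$, and write $o_n$ for the head position $(q_0,1,a_1)$. The configuration with state $q$, head at $i$ and tape $c_1\ldots c_n$ is encoded by
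\begin{equation}\label{eq:config}
C=\{(q,i,c_i)\}\cup\{(j,c_j):j\neq i\}.
\end{equation}
There are three kinds of moves:
\begin{enumerate}[label=(\alph*)]
\item For $1\leq i<n$, a loading move has $G=\{o_i\}$ and $J=\{(i+1,a_{i+1})\}$. Its permutation exchanges $o_i$ and $o_{i+1}$.
\item Suppose that, in state $q$ and reading $a$ at cell $i$, the machine writes $b$, enters state $q'$ and moves to an adjacent cell $i'\in[n]$. The corresponding move has $G=\{(q,i,a)\}$ and $J=\emptyset$. Its permutation exchanges $(q,i,a)$ with $(i,b)$, and exchanges $(i',c)$ with $(q',i',c)$ for every symbol $c$. These transpositions are disjoint because $i'\neq i$.
\item For each head position $p$ with the accepting state, and each position $j\neq p$, a filling move has $G=\{p\}$, $J=\{j\}$ and the identity permutation.
\end{enumerate}

Each guard is a single loading or head position. Each such position, unless it has the accepting state, guards at most one move. From $\{o_1\}$, the $n-1$ loading moves are therefore forced, and they produce the encoding of the initial configuration. From a nonaccepting configuration \eqref{eq:config}, the only legal move, if there is one, produces the next configuration.

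If the machine accepts, the filling moves pebble every position. Otherwise there are never more than $n<N$ pebbles. By Lemma~\ref{lem:game}, the system is output controllable exactly when the machine accepts. The construction takes polynomial time. Since $|G|=1$ and $|J|\leq1$ for all moves, it satisfies the restrictions in the theorem.

\subsection{Membership in PSPACE}
Multiplying the given matrices by nonzero scalars does not change $\rank{\mA\mR_w}$, so we may assume that they are integral. The upper bound in Theorem~\ref{thm:outlength}, proved independently in Appendix~\ref{app:length}, shows that a positive instance has a schedule of length less than $2^N$ for which $\mA\mR_w$ has a nonzero $m\times m$ minor. This minor has at most exponentially many bits, and hence at most exponentially many prime factors. So some prime $p$ of polynomial bit length does not divide it.

A nondeterministic algorithm guesses $p$ and checks that it is prime. It then guesses the schedule one step at a time, storing only a step counter and a basis of the column space of $\mR_w$ modulo $p$. It accepts if $\mA\mR_w$ has rank $m$ modulo $p$, which implies rank $m$ over $\R$. The algorithm uses polynomial space. By Savitch's theorem, nondeterministic polynomial space equals PSPACE~\cite{GJ}. \hfill$\square$

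\section{Proofs of Theorems~\ref{thm:length} and~\ref{thm:outlength}}\label{app:length}

\subsection{The bound for the state}
Any node can be reached from any other in at most $P-1$ steps. Prefixing such a walk to a schedule from Theorem~\ref{thm:main} proves \eqref{eq:length}.

For equality, it suffices to take $L=1$, since zero columns can be added. Use the nodes $1,\ldots,P$, with an edge $(\mI,\zero)$ from $i$ to $i+1$ for each $i<P$. Add $N$ \emph{return edges} from $P$ to $1$. The first carries $(\mI,\ve_1)$. For $2\leq k\leq N$, the $k$th has no input and exchanges coordinates $k-1$ and $k$.

For every schedule, $\CS{\mR_w}$ is spanned by the $\ve_i$ with $i$ in some set $C\subseteq[N]$. Using the return edges in the order
\begin{equation*}
1,\ldots,N,\quad 1,\ldots,N-1,\quad\ldots,\quad 1,2,\quad 1
\end{equation*}
gives $C=[N]$. The other edges preserve $C$, so the system is $s$-sparse-controllable.

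A return edge increases $\sum_{i\in C}i$ by at most one. Hence a controlling schedule contains at least $N(N+1)/2$ return edges. A walk from node $1$ to node $P$ with $r$ return edges has length $Pr+P-1$. Thus the schedules from $1$ to $P$ that are shorter than the bound in \eqref{eq:length} reach only a finite union of proper subspaces from the origin. This proves Theorem~\ref{thm:length}. \hfill$\square$

\subsection{The upper bound for the output}
A finite union of proper subspaces does not cover $\R^m$. So $K^*_{\mathrm{out}}$ is the least length of a schedule with $\rank{\mA\mR_w}=m$. We linearize this condition, and then apply the usual dimension argument for weighted automata~\cite{Schutz}.

Let $\Lambda$ be the exterior algebra of $\R^N$, which has dimension $2^N$. Write $\Lambda(\mD)$ for the algebra homomorphism induced by a matrix $\mD$. For each step $(e,\cS)$, define a linear map on $\Lambda$ by
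\begin{equation}
T_{e,\cS}\,\omega=\big(\Lambda(\mD_e)\,\omega\big)\wedge\bigwedge_{j\in\cS}\mH_e\ve_j .
\end{equation}
Applying these maps to $1\in\Lambda$ along a schedule $w$ gives the exterior product $\omega_w$ of the columns of $\mR_w$. Let $\varphi(\omega)$ be the coefficient of $\Lambda(\mA)\,\omega$ in degree $m$. Then $\varphi$ is linear, and $\varphi(\omega_w)\neq0$ exactly when $\mA\mR_w$ is square and nonsingular. Any schedule with $\rank{\mA\mR_w}=m$ acquires this property after suitable indices are removed from its supports.

Let $E_k$ be the span of the $\omega_w$ over all schedules of length at most $k$. Then $\dim E_0=1$ and
\begin{equation}
E_{k+1}=E_k+\sum_{e,\ |\cS|\leq s}T_{e,\cS}E_k .
\end{equation}
The sequence is constant after its first repetition, so $E_{2^N-1}$ contains every $\omega_w$. If $\varphi$ is nonzero on some $\omega_w$, it is therefore nonzero on one whose schedule has length at most $2^N-1$.

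\subsection{The lower bound for the output}
Put $k=\lfloor N/2\rfloor$ and $M=\binom{N-1}{k}$. Let $C_1,\ldots,C_M$ be the $k$-element subsets of $[N-1]$. We use the pebble game of Appendix~\ref{app:hard}, started at $C_0=\{N\}$, with moves numbered $0,\ldots,M$. Move $t$ has guard $C_t$, and acts as follows:
\begin{itemize}
\item For $t=0$, the set $J$ consists of $k-1$ elements of $[N-1]$, and $\pi$ maps $C_0\cup J$ onto $C_1$.
\item For $1\leq t<M$, the set $J$ is empty, and $\pi$ maps $C_t$ onto $C_{t+1}$.
\item For $t=M$, we take $J=[N]\setminus C_M$ and the identity permutation.
\end{itemize}
None of the sets $C_0,\ldots,C_M$ contains another. Hence move $t$ is the only legal move at $C_t$, and the shortest winning sequence has length $M+1$. Lemma~\ref{lem:game} gives $K^*_{\mathrm{out}}=M+1$. Finally, $M$ is the largest of $N$ binomial coefficients whose sum is $2^{N-1}$, so $M\geq2^{N-1}/N$. This proves Theorem~\ref{thm:outlength}. \hfill$\square$

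\end{document}
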